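# A Short Proof of Asymptotic Optimality for a Mixed Integer Program in Network Revenue Management with Substitutable Customer Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the asymptotic optimality result of Kunnumkal and Topaloglu (2011). The result concerns a mixed integer program for network revenue management, and it assumes that withdrawing an itinerary never lowers the purchase probability of another one. As the capacities and the horizon grow in proportion, the ratios of the value of this program to the value of the choice based linear program and to the optimal expected revenue both tend to one, provided that the linear program has positive value. The original proof obtains the first limit through strong duality and the second by citing a limit theorem of Liu and van Ryzin (2008). We replace the duality argument with a single exchange step and the cited theorem with a variance bound.

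*Keywords.* network revenue management, customer choice behavior, mixed integer programming, asymptotic optimality.

An airline that sells itineraries over a network must decide, period by period, which ones to keep open. The dynamic program for these decisions is too large to solve, so it is usually replaced by a deterministic problem built on expected demands. A basic test of such an approximation is whether its relative error vanishes when the capacities and the horizon are scaled up together.

Two kinds of approximation are relevant here. In the first kind, offer sets can be used for fractional amounts of time, and all of the demand that they attract must be served. This is the choice based linear program of Gallego et al. (2004) and Liu and van Ryzin (2008). In the second kind, each period receives one offer set, but demand can be turned away. This is the mixed integer program of Kunnumkal and Topaloglu (2011), which is the first stage of their method for computing bid prices. Their main result is that, under a substitutability assumption, the mixed integer program is asymptotically equivalent to the linear program, and hence to the dynamic program.

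In this paper, we prove both equivalences from first principles. The main step in the original proof is to show that the option of turning demand away cannot lift the mixed integer program above the linear program. Kunnumkal and Topaloglu (2011) take optimal dual multipliers, apply strong duality and pass through four reformulations of the linear program. We instead look at the smallest offer sets that cover the planned sales. These sets attract no surplus demand, since an itinerary in surplus could be withdrawn from one of them for a short time. To reach the dynamic program, we use the fact that the realized sales of any policy stay close to the sum of its purchase probabilities. This fact turns a policy into a solution of the mixed integer program, and a solution back into a policy.

Several of our ingredients have precedents. The rounding in our Lemma 2 is that of Kunnumkal and Topaloglu (2011), applied after summing over time. The fact behind our Lemma 1, that surplus demand can be removed by mixing smaller offer sets, is known from the probability matching procedure of Goyal et al. (2020, Lemma 8) and the sub-assortment sampling procedure of Feng et al. (2024). Those papers build the mixture by an iterative or recursive algorithm. We need only its existence, which an extremal choice gives at once. Booking limits taken from a deterministic problem, with a loss controlled by the standard deviation of demand, are classical; see Gallego and van Ryzin (1997) and Cooper (2002). For products with separate inventories and substitutable choice, Ma et al. (2021) analyze fixed sequences of offer sets, and Bai et al. (2025) and Fadin and Topaloglu (2026) show that withdrawing sold out products does not reduce revenue. The policy in our Proposition 2 combines these ideas. None of the results in this paragraph is assumed in our proofs.

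We make the following contributions, all under the assumptions of the original result. 1) We prove its main limit with one exchange step and one rounding step, without dual variables. 2) We compare the mixed integer program directly with the dynamic program, which removes the dependence on the limit theorem of Liu and van Ryzin (2008) and gives an explicit error bound.

Section 1 sets up the model. Sections 2 and 3 describe the linear program and the mixed integer program. Section 4 contains the proofs, and Section 5 concludes.

## 1 PROBLEM FORMULATION

Let $\mathcal L$ and $\mathcal J$ be the finite sets of flight legs and itineraries. A sale of itinerary $j$ earns $r_j\ge 0$ and uses $a_{ij}\ge 0$ units of capacity on leg $i$. We write $r=(r_j)$ and $A=(a_{ij})$, and we let $A_j$ be column $j$ of $A$. Inequalities between vectors are componentwise.

At most one sale occurs in each period. Given the past and the offer set $S\subset\mathcal J$, itinerary $j$ is sold with probability $P_j(S)$, where $P_j(S)=0$ for $j\notin S$. These probabilities include the probability of a customer arrival and do not depend on time.

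We fix a vector of leg capacities $c\ge 0$ and a number of periods $\tau$. For a positive integer $\theta$, the scaled problem has capacities $\theta c$ and $T=\theta\tau$ periods. When the remaining capacities are $x$, only itineraries in $\mathcal J(x)=\{j:A_j\le x\}$ can be offered. The value functions satisfy $V_{T+1}=0$ and

$$
V_t(x)=V_{t+1}(x)+\max_{S\subset\mathcal J(x)}\ \sum_{j\in S}P_j(S)\big[r_j+V_{t+1}(x-A_j)-V_{t+1}(x)\big]. \tag{1}
$$

We write $V^\theta=V_1(\theta c)$. As in any finite horizon dynamic program, this is the largest expected revenue among all feasible policies, including those that use the history of sales.

## 2 CHOICE BASED DETERMINISTIC LINEAR PROGRAM

The linear program assigns a frequency $h_t(S)\ge0$ to each set $S$ in each period $t$, with $\sum_S h_t(S)=1$. It maximizes expected revenue subject to expected capacity consumption being at most $\theta c$. Revenue and consumption depend only on the totals $h(S)=\sum_t h_t(S)$. These totals range over

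$$
\mathcal H^\theta=\Big\{h\ge 0:\ \sum_{S\subset\mathcal J}h(S)=T\Big\},
$$

since any $h\in\mathcal H^\theta$ arises from $h_t=h/T$. Let $d(h)$ be the vector of expected demands, with $d_j(h)=\sum_S P_j(S)\,h(S)$. The optimal value of the linear program is then

$$
Z_{LP}^\theta=\max\big\{\,r\cdot y:\ Ay\le\theta c,\quad y=d(h),\quad h\in\mathcal H^\theta\,\big\}. \tag{2}
$$

Scaling $y$ and $h$ by $\theta$ shows that $Z_{LP}^\theta=\theta Z_{LP}^1$.

## 3 MIXED INTEGER PROGRAM

The mixed integer program chooses one offer set $S_t$ for each period, encoded in the original paper by binary variables, together with planned sales $y$. It maximizes $r\cdot y$ subject to $Ay\le\theta c$ and $0\le y_j\le\sum_t P_j(S_t)$ for all $j$. Only the number of periods $h(S)$ in which each set $S$ is offered matters, so its optimal value is

$$
Z_{MIP}^\theta=\max\big\{\,r\cdot y:\ Ay\le\theta c,\quad 0\le y\le d(h),\quad h\in\mathcal H^\theta\text{ integer}\,\big\}. \tag{3}
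$$

Both (2) and (3) have compact feasible sets, which are nonempty because we can put all of the weight on the empty set. The two problems differ in just two ways. Problem (3) allows $y$ to fall below $d(h)$, and it requires $h$ to be integer.

## 4 ASYMPTOTIC OPTIMALITY

In this section, we prove Proposition 1 and Corollary 1 of Kunnumkal and Topaloglu (2011), which carry the same labels below. We use their assumption on the choice model.

**Assumption 1** *For every $S\subset\mathcal J$ and all distinct $j,k\in\mathcal J$, we have $P_k(S\setminus\{j\})\ge P_k(S)$.*

The first two lemmas deal with the two differences between problems (2) and (3).

**Lemma 1** *Under Assumption 1, $Z_{MIP}^\theta\le Z_{LP}^\theta$.*

**Proof:** Let $y$ be the planned sales in an optimal solution to (3). The set $\{h\in\mathcal H^\theta: d(h)\ge y\}$ is nonempty and compact, so it contains an $h$ that minimizes the total size $\sum_S|S|\,h(S)$.

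Suppose that $d_j(h)>y_j$ for some $j$. Then $h(S)>0$ for some $S$ containing $j$. Move weight $\epsilon=\min\{h(S),\,d_j(h)-y_j\}>0$ from $S$ to $S\setminus\{j\}$. The demand for $j$ falls by at most $\epsilon$, and no other demand falls by Assumption 1. The demands therefore still cover $y$, while the total size drops by $\epsilon$, which is a contradiction. Hence $d(h)=y$, and $(y,h)$ is feasible for (2). $\square$

**Lemma 2** *Let $K=\sum_{S\subset\mathcal J}\sum_{j\in\mathcal J}r_jP_j(S)$. Then $Z_{MIP}^\theta\ge Z_{LP}^\theta-K$.*

**Proof:** Take an optimal $h$ in (2), round each $h(S)$ down, and give the freed weight to the empty set. The result is an integer $g\in\mathcal H^\theta$ with $d(g)\le d(h)$, so $(d(g),g)$ is feasible for (3). Each set loses less than one unit of weight, so the revenue falls by at most $K$. $\square$

Since $K$ does not depend on $\theta$ and $Z_{LP}^\theta=\theta Z_{LP}^1$, dividing these two bounds by $Z_{LP}^\theta$ proves the main result.

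**Proposition 1** *If Assumption 1 holds and $Z_{LP}^1>0$, then*

$$
1-\frac{K}{\theta Z_{LP}^1}\ \le\ \frac{Z_{MIP}^\theta}{Z_{LP}^\theta}\ \le\ 1,
\qquad\text{and so}\qquad
\lim_{\theta\to\infty}\frac{Z_{MIP}^\theta}{Z_{LP}^\theta}=1.
$$

The condition $Z_{LP}^1>0$ is implicit in the original statement, as the ratio is otherwise undefined.

We now compare the mixed integer program with the dynamic program, without passing through the linear program. Under a given policy, let $S_t$ be the random set offered in period $t$, let $N_j$ be the total sales of itinerary $j$, and let $Q_j=\sum_tP_j(S_t)$. The difference $N_j-Q_j$ is the sum over $t$ of the terms $\mathbf 1(j\text{ is sold in period }t)-P_j(S_t)$. Given the past and $S_t$, each term has mean zero and variance at most $1/4$. The terms are therefore uncorrelated, and for every policy we have

$$
\mathbb E|N_j-Q_j|\ \le\ \sqrt{\mathbb E\{(N_j-Q_j)^2\}}\ \le\ \sqrt T/2. \tag{4}
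$$

**Proposition 2** *Let $R=\sum_j r_j$. Under Assumption 1,*

$$
\big|Z_{MIP}^\theta-V^\theta\big|\ \le\ R\,\big(1+\sqrt{\theta\tau}/2\big).
$$

**Proof:** First, run an optimal policy. On each sample path, let $h$ count the sets offered and put $y_j=\min\{N_j,Q_j\}$. We have $Ay\le AN\le\theta c$ and $0\le y\le Q=d(h)$, so $(y,h)$ is feasible for (3). Thus,

$$
Z_{MIP}^\theta\ \ge\ r\cdot y\ \ge\ r\cdot N-\sum_j r_j|N_j-Q_j|.
$$

Taking expectations and using (4) gives $Z_{MIP}^\theta\ge V^\theta-R\sqrt T/2$.

Conversely, let $(y,h)$ be optimal for (3), and let $B_1,\dots,B_T$ list each set $S$ exactly $h(S)$ times. Consider the policy that offers, in period $t$, those $j\in B_t$ whose sales so far are at most $y_j-1$. Selling any offered itinerary keeps the sales vector at most $y$, and $Ay\le\theta c$, so this policy is feasible. We claim that, on every sample path and for every $j$,

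$$
N_j\ \ge\ y_j-1-|N_j-Q_j|. \tag{5}
$$

This is clear if $N_j>y_j-1$. Otherwise, $j$ was never withheld, so repeated use of Assumption 1 gives $P_j(S_t)\ge P_j(B_t)$ for all $t$. Summing over $t$ yields $Q_j\ge d_j(h)\ge y_j$, which implies (5). Multiplying (5) by $r_j$, summing over $j$ and using (4), we obtain

$$
V^\theta\ \ge\ \mathbb E\{r\cdot N\}\ \ge\ Z_{MIP}^\theta-R\,(1+\sqrt T/2). \qquad\square
$$

If $Z_{LP}^1>0$, then $Z_{MIP}^\theta\ge\theta Z_{LP}^1-K$ grows linearly in $\theta$ by Lemma 2, whereas the gap in Proposition 2 is $O(\sqrt\theta)$. This proves the second limit.

**Corollary 1** *If Assumption 1 holds and $Z_{LP}^1>0$, then $\lim_{\theta\to\infty}Z_{MIP}^\theta/V^\theta=1$.*

Here too, the positivity condition excludes only an undefined ratio. Indeed, the expected counts of the sets offered by any feasible policy, together with its expected sales, are feasible for (2). Hence $Z_{LP}^1=0$ forces $V^\theta=0$.

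## 5 CONCLUSIONS

We gave a self-contained proof of both limits of Kunnumkal and Topaloglu (2011) under their substitutability assumption. An exchange step and a rounding step place the mixed integer program within a constant of the linear program. A variance bound, used once in each direction, places it within $O(\sqrt\theta)$ of the optimal expected revenue. When $Z_{LP}^1>0$, the two comparisons also recover the limit $Z_{LP}^\theta/V^\theta\to1$ of Liu and van Ryzin (2008) for choice models that satisfy Assumption 1. Like the original result, ours concerns optimal values, and it makes no claim about the revenue earned by the bid prices from the randomized linear program.
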